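\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rlin}{r_n^{\rm lin}}
\newcommand{\head}[1]{\vskip 4mm\noindent #1\par\vskip 2mm}

\begin{document}

\noindent $l^1$ PENALTY FOR NONLINEAR ILL-POSED INVERSE PROBLEMS: OPTIMAL RATES AND THE COST OF NONLINEARITY
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

Loubes (2007) showed that an $l^1$ penalized estimator adapts to a scale of Besov bodies when the operator is linear and is diagonal in the basis defining the bodies. We remove both assumptions. We consider operators that are two-sided Lipschitz in a norm of negative order and H\"older smooth of order $\beta\in[1,2]$. A sorted $l^1$ penalty applied after one Newton step attains an explicit rate, adaptively on Loubes's scale, and a lower bound shows that this rate is optimal, logarithms included. It equals the linear rate when $\beta$ is above an explicit threshold, and is slower by a power of $n$ below it. Nonlinearity thus has a statistical cost for sparse signals, although it has none on Sobolev balls.

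\head{INTRODUCTION AND NOTATION}

We wish to estimate a signal $x_0$ from the data
\begin{equation}\label{model}
y(t_i)=F(x_0)(t_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the design is fixed, the errors are sub-Gaussian, and $F$ is a known operator, ill-posed of order $t>0$. A signal is identified with its $n$ coefficients in an orthonormal basis, and the loss is $\|x-x_0\|^2=\sum_j(x_j-x_{0,j})^2$. Regularity is described by the Besov bodies
$$X_{s,p}=\Big\{x\in\R^n:\ \sum_{j=1}^n j^{ap}|x_j|^p\le 1\Big\},\qquad 0<p\le2,\quad a=s+\frac12-\frac1p>0 .$$
Throughout, $b=a+t$ and $\delta_n(s)=n^{-(s+t)/(2s+2t+1)}$.

The main theorem of Loubes (2007) assumes that $F$ is linear, that the basis is its singular basis, and that $1/p=1/2+s/(2t+1)$. It states that a weighted $l^1$ penalty gives a loss of order $(\log n/n)^{2s/(2s+2t+1)}$ in probability, without knowledge of $s$. That paper points to the need for the singular value decomposition as the main drawback of the method.

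Rates for linear operators are now well understood. Cohen et al.\ (2004) treat non-diagonal operators by Galerkin methods, up to logarithms. For operators with a wavelet-vaguelette decomposition and Gaussian noise, Johnstone and Paul (2014) obtain adaptively the exact minimax rate
$$\rlin(s,p)=n^{-\frac{2s}{2s+2t+1}}+\Big(\frac{\log n}{n}\Big)^{\frac{a}{a+t}} ,$$
assuming $s+t>1/p$ when $p<2$. Loubes's scale is the curve on which the two exponents agree.

Less is known for nonlinear operators. Hohage and Miller (2019) prove optimal rates for sparsity penalties under two-sided Lipschitz conditions, with a loss that has the same integrability index as the smoothness class; see also Miller and Hohage (2021). Abhishake et al.\ (2026) study $l^1$ regularization in random design, with rates expressed through variational source conditions and an effective dimension. Agapiou and Wang (2024) obtain the prediction rate $\delta_n(s)$ for $p=1$ and pass to the parameter through stability estimates. In our setting, combining that prediction rate with stability and interpolation gives a loss $\delta_n(s)^{2a/(a+t)}$. For every $p<2$ this exceeds $\rlin$ by a power of $n$. To our knowledge it was not known whether this gap comes from the proof or from the problem.

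We show that the answer depends on the H\"older smoothness $\beta$ of the operator. With $H$ denoting the H\"older constant, the rate is
\begin{equation}\label{rate}
r_n(s,p)=n^{-\frac{2s}{2s+2t+1}}+\Big(\frac{\log n}{n}+H^2\delta_n(s)^{2\beta}\Big)^{\frac{a}{a+t}} .
\end{equation}
Theorem \ref{upper} attains this rate for all $(s,p)$, adaptively along Loubes's scale and other monotone scales. Loubes's rate is the special case of a linear diagonal operator on his scale. Theorem \ref{lower} shows that \eqref{rate} cannot be improved over the class of operators when $s+t\ge1/p$, the range considered by Johnstone and Paul together with its boundary. In that range, Loubes's rate extends to all nonlinear operators of smoothness $\beta$ if and only if
$$\beta\ge 1+\frac1{2(s+t)} .$$
For $\beta=1$ the interpolation rate is optimal.

Several tools are borrowed. The pilot is a minimum complexity estimator in the sense of Barron and Cover (1991), and the Newton correction is Le Cam's one-step device. The sorted $l^1$ norm is due to Bogdan et al.\ (2015), and inequality \eqref{sorted} below is a case of a lemma of Bellec et al.\ (2018). The selection rule is in the spirit of Lepski (1990). The lower bound uses bump functions on a separated subset of a cube. This idea, with a corresponding smoothness threshold, comes from the estimation of smooth functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). The new step is to let such a functional of the low frequencies mask one high frequency coefficient, which the ill-posedness then amplifies.

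Section 1 states the assumptions. Section 2 defines the estimator and proves an oracle inequality, from which Section 3 derives the rates. Section 4 contains the lower bounds, and Section 5 gives examples.

\head{1. NONLINEAR INVERSE PROBLEM MODEL}

Let $n\ge2$. Functions on the design are vectors of $\R^n$, with $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and norm $\|\cdot\|_n$. For $0\le l\le\log_2n$, let $B_l=\{j\le n:2^l\le j<2^{l+1}\}$, and write $x^{(l)}$ for the restriction of $x$ to $B_l$. The absolute entries of a vector $v$, in decreasing order, are $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$. Put $\lambda_j=2^{-lt}$ for $j\in B_l$, so that $j^{-t}\le\lambda_j\le(j/2)^{-t}$. Set
$$\Lambda={\rm diag}(\lambda_j),\qquad \|x\|_{-t}=\|\Lambda x\| .$$
The operator $F$ maps a closed convex set $D\subset\R^n$ with nonempty interior into $\R^n$, and $x_0\in D$.

\begin{description}
\item[Error bound (E).] The errors are independent and $\mathbf{E}e^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$.
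\item[Index of ill-posedness (F1).] For all $x,x'\in D$,
$$A^{-1}\|x-x'\|_{-t}\le\|F(x)-F(x')\|_n\le A\|x-x'\|_{-t}.$$
\item[Degree of nonlinearity (F2).] $F$ is $C^1$ near $D$, and for all $x,x'\in D$ and $h\in\R^n$,
$$\|(F'(x)-F'(x'))h\|_n\le H\|x-x'\|_{-t}^{\beta-1}\|h\|_{-t}.$$
\end{description}

For $1<\beta\le2$, let $\cF_\beta(A,H)$ be the class of operators satisfying (F1) and (F2). For $\beta=1$ we require only (F1), and set $H=1$. Linear operators satisfying (F1) have $\beta=2$ and $H=0$. They include the diagonal operators with singular values of order $j^{-t}$. The constants $t,\sigma,A,\beta,H$ are known and do not depend on $n$.

Condition (F1) is the discrete form of condition (9) of Hohage and Miller (2019). Condition (E) follows from Loubes's assumption that the errors are centered with $\mathbf{E}\exp(\varepsilon_i^2/K^2)\le K$. It gives, for fixed $v$ and $u>0$,
\begin{equation}\label{tail}
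\bP\big(\langle\varepsilon,v\rangle_n>\sigma\|v\|_n\sqrt{2u/n}\big)\le e^{-u}.
\end{equation}

We often use the variables $\theta=\Lambda x$ and $G=F\circ\Lambda^{-1}$, in which (F1) says that $G$ is bi-Lipschitz. If $\beta>1$, then $G'(\theta)$ is invertible and $\|G'(\theta)^{-1}\|\le A$. This follows from (F1) at interior points, and by continuity on the boundary.

Splitting the sum where the two terms cross shows that, for $\alpha,\gamma,u>0$,
\begin{equation}\label{geo}
\sum_{l\ge0}\min(2^{l\alpha}u,2^{-l\gamma})\le C_{\alpha,\gamma}\,u^{\gamma/(\alpha+\gamma)} .
\end{equation}
Constants denoted by $C$ never depend on $n$, on $x_0$, or on the choice of $F$ in its class.

\head{2. ESTIMATION USING A SORTED $l^1$ PENALTY}

The estimator is built in three steps. Let $g_l(k)=k\log(e2^l/k)$ and $g_l(0)=0$. On $[0,2^l]$ this function is increasing and at least $k$. Moreover $\binom{|B_l|}{k}\le e^{g_l(k)}$.

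\vskip 2mm\noindent\emph{Pilot.} For $q\in\mathbf{Z}^n$, let $k_l(q)$ be the number of nonzero entries of $q^{(l)}$, and put
$$L(q)=2\sum_lg_l(k_l(q))+2\sum_j\log(1+|q_j|).$$
The sum of $e^{-L(q)}$ over $q$ factorizes over the blocks. Since $\sum_{m\ne0}(1+|m|)^{-2}<1.3$, each factor is at most $\sum_{k\ge0}(1.3/e)^k<2$. Hence
\begin{equation}\label{kraft}
\sum_qe^{-L(q)}\le2n .
\end{equation}
Let $\theta_q$ be the Euclidean projection of $q/\sqrt n$ onto $\Lambda D$, and let $\hat q$ minimize
$$\|y-G(\theta_q)\|_n^2+5\sigma^2L(q)/n .$$
A minimizer exists because $L$ has finite sublevel sets. Put $\tilde\theta=\theta_{\hat q}$ and $\tilde x=\Lambda^{-1}\tilde\theta$.

\vskip 2mm\noindent\emph{Newton step.} Put $z=\tilde x+F'(\tilde x)^{-1}(y-F(\tilde x))$ if $\beta>1$, and $z=\tilde x$ if $\beta=1$.

\vskip 2mm\noindent\emph{Penalization.} For a constant $c>0$ and a parameter $\nu\ge0$, define on $\R^{B_l}$ the norm
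$$I_{l,\nu}(v)=\sum_iw_{l,i}|v|_{(i)}+c\nu\|v\|,\qquad w_{l,i}=c\sqrt{\frac{\log(e2^l/i)}{n}},$$
and set
\begin{equation}\label{est}
\hat x_\nu=\arg\min_{x\in\R^n}\Big[\|z-x\|^2+2\sum_l2^{lt}I_{l,\nu}(x^{(l)})\Big].
\end{equation}

If $F$ is linear, then $z=F^{-1}y$ and no pilot is needed. If $F$ is also diagonal, then $\|z-x\|^2$ is Loubes's contrast. The term $c\nu\|v\|$ absorbs the linearization error, which may lie in any direction. Problem \eqref{est} is convex. The pilot is not the solution of a convex problem, and we make no claim about its computational cost.

The performance of \eqref{est} is governed by two oracle quantities. With $\theta=\Lambda x$, they are
\begin{align*}
Q_l(x)&=\min_{0\le k\le|B_l|}\Big\{\sum_{i>k}|\theta^{(l)}|_{(i)}^2+\frac{g_l(k)}n\Big\},\\
\Delta(x)^2&=\min_q\Big\{\Big\|\theta-\frac q{\sqrt n}\Big\|^2+\frac{L(q)}n\Big\}+\frac{\log n}n .
\end{align*}

\begin{thm}\label{oracle}
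Assume (E) and $F\in\cF_\beta(A,H)$. There is $c_0=c_0(A,\sigma)$ such that the following holds for $c\ge c_0$ and $x_0\in D$. Put $\nu_0=\sqrt{\log n/n}+H\Delta(x_0)^\beta$. With probability at least $1-7n^{-2}$, for all $l$ and all $\nu\ge0$,
\begin{align}
\|\hat x_\nu^{(l)}-x_0^{(l)}\|^2&\le(1+16c^2)\,4^{lt}\big(Q_l(x_0)+\max(\nu,\nu_0)^2\big),\label{or1}\\
\|\hat x_\nu^{(l)}-x_0^{(l)}\|&\le\|x_0^{(l)}\|\qquad\text{if }\nu\ge\nu_0 .\label{or2}
\end{align}
\end{thm}

\begin{proof}
Write $\theta_0=\Lambda x_0$ and $\Delta=\Delta(x_0)$. In this proof $C$ depends only on $A$ and $\sigma$.

\emph{Step 1: the pilot.} Let $d_q=\|G(\theta_q)-G(\theta_0)\|_n$. Apply \eqref{tail} with $u=L(q)+3\log n$, and sum over $q$ using \eqref{kraft}. Outside an event of probability $4n^{-2}$, for all $q$,
$$2|\langle\varepsilon,G(\theta_q)-G(\theta_0)\rangle_n|\le\tfrac12d_q^2+4\sigma^2(L(q)+3\log n)/n .$$
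The definition of $\hat q$ then gives, for all $q$,
$$\tfrac12d_{\hat q}^2+\sigma^2L(\hat q)/n\le\tfrac32d_q^2+9\sigma^2L(q)/n+24\sigma^2\log n/n .$$
Projections are contractions, so $d_q\le A\|q/\sqrt n-\theta_0\|$. Also $\|\tilde\theta-\theta_0\|\le Ad_{\hat q}$. Therefore
\begin{equation}\label{pilot}
\|\tilde\theta-\theta_0\|^2+L(\hat q)/n\le C\Delta^2 .
\end{equation}

\emph{Step 2: the Newton step.} Let $\xi=\Lambda z-\theta_0$. We show that, for every $l$ and every $S\subset B_l$ with $|S|=k\ge1$,
\begin{equation}\label{key}
\|\xi_S\|^2\le C\big(g_l(k)/n+\nu_0^2\big).
\end{equation}
For $\beta=1$ this follows from \eqref{pilot}. For $\beta>1$, put $M_q=G'(\theta_q)^{-1}$ and $M=G'(\theta_0)^{-1}$. Then
$$\xi=M_{\hat q}\big[G(\theta_0)-G(\tilde\theta)-G'(\tilde\theta)(\theta_0-\tilde\theta)\big]+M\varepsilon+(M_{\hat q}-M)\varepsilon .$$
By (F2) and \eqref{pilot}, the first term has norm at most $CH\Delta^\beta$.

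Let $T$ be a fixed linear map from $(\R^n,\|\cdot\|_n)$ to $(\R^n,\|\cdot\|)$. The unit sphere of $\R^S$ has a $1/2$-net with at most $5^k$ points, and $\|(T\varepsilon)_S\|$ is at most twice the maximum of $\langle T\varepsilon,v\rangle$ over the net. There are $n$ pairs $(l,k)$, and at most $e^{g_l(k)}$ sets $S$ for each pair. Also $k\log5\le2g_l(k)$. So \eqref{tail} shows that, with probability at least $1-e^{-u}$, for all $l$ and $S$,
$$\|(T\varepsilon)_S\|^2\le8\sigma^2\|T\|^2\big(3g_l(k)+\log n+u\big)/n .$$
Apply this to $T=M$ with $u=2\log n$, and to each $T=M_q-M$ with $u=L(q)+3\log n$. By \eqref{kraft}, the total exceptional probability is at most $3n^{-2}$.

Since $M_{\hat q}-M=M_{\hat q}(G'(\theta_0)-G'(\tilde\theta))M$, we have
$$\|M_{\hat q}-M\|\le\min(2A,\,CH\Delta^{\beta-1}).$$
Use the second bound for the term containing $L(\hat q)$, and the first for the other terms. This gives
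$$\|(M\varepsilon)_S\|^2+\|((M_{\hat q}-M)\varepsilon)_S\|^2\le C\,\frac{g_l(k)+\log n}n+CH^2\Delta^{2\beta-2}\,\frac{L(\hat q)}n .$$
By \eqref{pilot} the last term is at most $CH^2\Delta^{2\beta}$, which proves \eqref{key}.

\emph{Step 3: the penalty dominates the error.} Fix $l$. From now on all vectors are restricted to $B_l$, and we drop the index $l$ from $w$ and $I$. Choose $c_0^2$ to be twice the constant in \eqref{key}. Then
$$\|\xi_S\|^2\le\tfrac12(kw_k^2+c^2\nu_0^2).$$
Let $m$ be the largest index with $|\xi|_{(m)}>w_m$, or $0$ if there is none. Put $E=\sum_{i\le m}|\xi|_{(i)}^2$. If $m\ge1$, then $mw_m^2\le E$, so $E\le\frac12(E+c^2\nu_0^2)$. In all cases $E\le c^2\nu_0^2$. For $i>m$ we have $|\xi|_{(i)}\le w_i$. The Cauchy--Schwarz and rearrangement inequalities now give
\begin{equation}\label{dom}
\langle\xi,h\rangle\le I_{\nu_0}(h)\qquad\text{for all }h .
\end{equation}

\emph{Step 4: conclusion.} Let $v$ keep the $k$ largest entries of $\theta_0$, located on a set $S$, and vanish elsewhere. Write $\|h\|_*=\sum_iw_i|h|_{(i)}$ and
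$$W_k^2=\sum_{i\le k}w_i^2\le2c^2g_l(k)/n .$$
The norm $\|v+h\|_*$ is the maximum over all assignments of the weights to the coordinates. Assign the first $k$ weights to $S$, in the order of $|v|$. Since $|h_{S^c}|_{(i-k)}\ge|h|_{(i)}$ for $i>k$, we obtain
\begin{equation}\label{sorted}
\|v+h\|_*\ge\|v\|_*-W_k\|h\|+\sum_{i>k}w_i|h|_{(i)}\ge\|v\|_*+\|h\|_*-2W_k\|h\| .
\end{equation}

The vector $\hat\theta=2^{-lt}\hat x_\nu^{(l)}$ minimizes $\frac12\|\theta_0+\xi-\cdot\|^2+I_\nu(\cdot)$. Put $h=\hat\theta-v$. The optimality condition, \eqref{dom} and \eqref{sorted} give
$$\langle\hat\theta-\theta_0,h\rangle\le\langle\xi,h\rangle+I_\nu(v)-I_\nu(v+h)\le R\|h\|,$$
where $R=2W_k+2c\nu\mathbf{1}_{k\ge1}+c(\nu_0-\nu)_+$. Twice the left side equals $\|\hat\theta-\theta_0\|^2+\|h\|^2-\|v-\theta_0\|^2$. Hence
$$\|\hat\theta-\theta_0\|^2\le\|v-\theta_0\|^2+R^2 .$$
Taking $k=0$ gives \eqref{or2}. For any $k$ we have $R^2\le16c^2g_l(k)/n+8c^2\max(\nu,\nu_0)^2$, and minimizing over $k$ gives \eqref{or1}.
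\end{proof}

The pilot and the Newton step use the same data. No sample splitting is needed, because the cost $L(\hat q)$ of the union bound is multiplied by the squared variation of the inverse derivative.

\head{3. RATES OF CONVERGENCE UNDER SOURCE CONDITION}

We first evaluate the oracle quantities on $X_{s,p}$.

\begin{lem}\label{approx}
For $x\in X_{s,p}$,
$$\Delta(x)\le C_1\delta_n(s),\qquad \sum_l4^{lt}Q_l(x)\le C\,\rlin(s,p).$$
The constant $C_1$ can be chosen uniformly on compact subsets of $\{(s,p):0<p\le2,\ a>0\}$.
\end{lem}

\begin{proof}
Put $\omega_l=\sum_{j\in B_l}j^{ap}|x_j|^p$. Then $\sum_l\omega_l\le1$ and $\|\theta^{(l)}\|_p^p\le2^{-lbp}\omega_l$. Let $N=n^{1/(2s+2t+1)}$, so that $\delta_n(s)^2=N/n$. For a given block, put
$$u=2^l/N,\qquad\kappa=n^{p/2}2^{-lbp}=Nu^{-bp},\qquad m=\min(\kappa,2^l)=N\min(u,u^{-bp}).$$
Then $\sqrt n|\theta^{(l)}|_{(i)}\le(\kappa/i)^{1/p}$. Keep the $k=\min(\lfloor\kappa\rfloor,|B_l|)\le m$ largest entries. Let $q_j$ be the integer nearest to $\sqrt n\theta_j$ on these entries, and $0$ on the others.

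If some entries are omitted, then $k+1>\kappa$ and $m=\kappa$. The omitted entries then satisfy $\sqrt n|\theta_j|\le1$, so their squares sum to at most $m/n$. The squared rounding error is at most $m/n$. Moreover $g_l(k)\le m\log(e2^l/m)$, and
$$\sum_{j\in B_l}\log(1+|q_j|)\le\sum_{i\le k}\log\big(3(\kappa/i)^{1/p}\big)\le m\log3+\frac mp\log\frac{e\kappa}m .$$
Both $\log(e2^l/m)$ and $\log(e\kappa/m)$ are at most $1+(1+bp)|\log u|$. Thus $Q_l(x)$, and the contribution of $B_l$ to $\|\theta-q/\sqrt n\|^2+L(q)/n$, are both at most
\begin{equation}\label{block}
C\,\frac Nn\min(u,u^{-bp})(1+|\log u|).
\end{equation}
Summing over $l$ and using $\log n\le CN$ proves the first bound, with the stated uniformity.

For the second bound, suppose first that $bp>2t$. Multiply \eqref{block} by $4^{lt}=N^{2t}u^{2t}$ and sum. The result is at most $CN^{2t+1}/n=Cn^{-2s/(2s+2t+1)}$.

Suppose next that $bp\le2t$, and put $\tau^2=\log(en)/n$. Keeping the entries larger than $\tau$ gives $Q_l(x)\le\sum_{j\in B_l}\min(\theta_j^2,\tau^2)$. Hence
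$$4^{lt}Q_l(x)\le\omega_l\min\big(\tau^{2-p}2^{l(2t-bp)},\,4^{-la}\big)\le\omega_l\,\tau^{2a/b}.$$
The last inequality uses the first term of the minimum when $2^l\le\tau^{-1/b}$, and the second term otherwise. Summing over $l$ completes the proof.
\end{proof}

It remains to choose $\nu$. Call a \emph{monotone scale} a continuous map $s\mapsto p(s)\in(0,2]$, on an interval $[s_-,s_+]$, such that $a(s)=s+\frac12-\frac1{p(s)}$ is positive and nondecreasing. Loubes's scale is monotone, since there $a(s)=2ts/(2t+1)$. So is a scale with fixed $p$, and so is a single pair $(s,p)$. With $C_1$ uniform on the scale, put
$$\nu(s)=\sqrt{\log n/n}+H(C_1\delta_n(s))^\beta .$$
Let $\hat s$ be the largest $s\in[s_-,s_+]$ such that
\begin{equation}\label{rule}
\|\hat x_{\nu(s)}^{(l)}\|\le2\cdot2^{-la(s)}\qquad\text{for all }l .
\end{equation}
The set of such $s$ is closed, because $\hat x_\nu$ is continuous in $\nu$. Define $\hat x=\hat x_{\nu(\hat s)}$, and $\hat x=0$ if the set is empty.

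\begin{thm}\label{upper}
Assume (E), $F\in\cF_\beta(A,H)$ and $c\ge c_0$.
\begin{itemize}
\item[(i)] Take $\nu=2\sqrt{\log n/n}$. Let $(s,p)$ be any pair such that $H=0$ or $(\beta-1)(s+t)\ge1/2$. For $n$ large enough,
$$\sup_{x_0\in D\cap X_{s,p}}\bP\big(\|\hat x_\nu-x_0\|^2>C\,\rlin(s,p)\big)\le7n^{-2}.$$
\item[(ii)] For every $\beta\in[1,2]$, every monotone scale and every $s\in[s_-,s_+]$,
$$\sup_{x_0\in D\cap X_{s,p(s)}}\bP\big(\|\hat x-x_0\|^2>C\,r_n(s,p(s))\big)\le7n^{-2}.$$
\end{itemize}
\end{thm}

\begin{proof}
We work on the event of Theorem \ref{oracle}. Note that $\|x_0^{(l)}\|\le2^{-la}$.

(i) If $(\beta-1)(s+t)\ge1/2$, then $\delta_n(s)^\beta\le n^{-1/2}$. In both cases, Lemma \ref{approx} gives $\nu\ge\nu_0$ for large $n$. By \eqref{or1} and \eqref{or2},
\begin{equation}\label{perblock}
\|\hat x_\nu^{(l)}-x_0^{(l)}\|^2\le C4^{lt}Q_l(x_0)+C\min(4^{lt}\nu^2,4^{-la}).
\end{equation}
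By Lemma \ref{approx} and \eqref{geo}, the sum over $l$ is at most $C\rlin+C\nu^{2a/b}$, as required.

(ii) Lemma \ref{approx} gives $\nu(s)\ge\nu_0$. By \eqref{or2}, the true $s$ satisfies \eqref{rule}. Thus $\hat s\ge s$, so that $\nu(\hat s)\le\nu(s)$ and $a(\hat s)\ge a(s)$. Inequality \eqref{or1}, applied at $\nu(\hat s)$, gives
$$\|\hat x^{(l)}-x_0^{(l)}\|^2\le C4^{lt}\big(Q_l(x_0)+\nu(s)^2\big).$$
Condition \eqref{rule} at $\hat s$ gives $\|\hat x^{(l)}-x_0^{(l)}\|\le3\cdot2^{-la(s)}$. So $\hat x$ satisfies \eqref{perblock} with $\nu=\nu(s)$. Summing as before yields $C\rlin+C\nu(s)^{2a/b}\le Cr_n$.
\end{proof}

The estimator in (i) uses no information about the class. Its case $H=0$ recovers the rate of Loubes's theorem for every $s>0$. The rule in (ii) uses the scale and the radius of the bodies, but not $s$. After projection onto the Euclidean unit ball, which contains $X_{s,p}$, both estimators attain the same rates in mean square.

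\head{4. COMMENTS ON OPTIMALITY AND ADAPTATION}

In this section the errors are standard normal, $D=\R^n$, $A>1$ and $H>0$. Dividing the data by $\sqrt n$ turns the model into $Y\sim\mathcal N(G(\theta),{\rm Id}/n)$, where $G$ now takes values in Euclidean space. We use two consequences of the definition of $\lambda_j$. First, $|x_j|\ge(j/2)^t|\theta_j|$. Second, $x\in X_{s,p}$ whenever $\sum_jj^{bp}|\theta_j|^p\le1$. The $J$th coordinate vector is denoted by $e_J$.

The next lemma builds an operator for which the low frequencies mask the coefficient of index $J$.

\begin{lem}\label{mask}
Let $B=\{N+1,\dots,2N\}$, $2N<J\le n$ and $0<\rho\le1$. Let $U_0,U_1$ be disjoint nonempty finite sets of vectors supported on $B$. Suppose that
\begin{itemize}
\item each point of $U_1$ is at distance at least $\rho$ from every other point of $U_0\cup U_1$;
\item the mixtures $P_i=|U_i|^{-1}\sum_{u\in U_i}\mathcal N(u,{\rm Id}/n)$, $i=0,1$, are at total variation distance at most $1/2$.
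\end{itemize}
Put $\eta=c_1\rho^\beta$, where $c_1>0$ is at most a constant depending only on $A$ and $H$. Then there is a $C^\infty$ operator in $\cF_\beta(A,H)$ such that every estimator $\check x$ satisfies
$$\bP\big(\|\check x-x_0\|\ge\tfrac12(J/2)^t\eta\big)\ge1/4$$
for some $x_0$ with $\Lambda x_0\in U_0\cup(U_1+\eta e_J)$.
\end{lem}

\begin{proof}
Fix $\chi\in C^\infty(\R)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
$$f(\theta)=\eta\sum_{u\in U_1}\chi\big(4\|\theta_B-u\|^2/\rho^2\big),\qquad G(\theta)=\theta-f(\theta)e_J .$$
The supports of the summands have disjoint interiors. Hence $\|\nabla f\|\le C\eta/\rho$ and $\|\nabla^2f\|_{\rm op}\le C\eta/\rho^2$, where $C$ depends only on $\chi$. In particular $f$ is $Cc_1$-Lipschitz, and
$$\|\nabla f(\theta)-\nabla f(\theta')\|\le C\frac\eta\rho\min\Big(1,\frac{\|\theta-\theta'\|}\rho\Big)\le Cc_1\|\theta-\theta'\|^{\beta-1}.$$
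So (F1) and (F2) hold if $Cc_1\le\min(1-A^{-1},H)$.

We have $G(u)=u$ for $u\in U_0$, and $G(u+\eta e_J)=u$ for $u\in U_1$. Under the uniform priors on $U_0$ and on $U_1+\eta e_J$, the data therefore have laws $P_0$ and $P_1$. The test $\mathbf 1\{\lambda_J\check x_J>\eta/2\}$ errs with probability at least $1/4$ under one of these priors. An error implies $|\check x_J-x_{0,J}|\ge\eta/(2\lambda_J)\ge\frac12(J/2)^t\eta$.
\end{proof}

\begin{thm}\label{lower}
Let $\beta\in[1,2]$ and $s+t\ge1/p$. There is $c_2>0$ such that, for every large $n$, some $C^\infty$ operator $F\in\cF_\beta(A,H)$ satisfies
$$\inf_{\check x}\ \sup_{x_0\in X_{s,p}}\bP\big(\|\check x-x_0\|^2\ge c_2\,r_n(s,p)\big)\ge1/4 .$$
The infimum is over all estimators, which may depend on $F$, $s$ and $p$.
\end{thm}

\begin{proof}
The hypothesis means that $b\ge1/2$. The rate $r_n$ has the order of the largest of
$$n^{-2s/(2s+2t+1)},\qquad(\log n/n)^{a/b},\qquad\delta_n(s)^{2\beta a/b},$$
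so it is enough to treat each term separately. For the first two we use Fano's inequality (see Tsybakov, 2009) in the following form. If $m$ laws each have Kullback--Leibler divergence at most $K$ from a fixed law, then any test errs under one of them with probability at least $1-(K+\log2)/\log m$.

\emph{A random code.} Let $N=\lfloor n^{1/(2s+2t+1)}/4\rfloor$, $B=\{N+1,\dots,2N\}$ and $m=\lceil e^{N/20}\rceil$. Draw $2m$ independent uniform points of $\{\pm(10\sqrt n)^{-1}\}^B$. Let $U_0$ consist of the first $m$ points and $U_1$ of the others. Since $bp+1=p(s+t+\frac12)$, each point $u$ satisfies
\begin{equation}\label{half}
\sum_jj^{bp}|u_j|^p\le(2N)^{bp+1}n^{-p/2}\le1/2 .
\end{equation}
By Hoeffding's inequality, the probability that some two points differ in fewer than $N/4$ coordinates is at most $2m^2e^{-N/8}$, which tends to $0$.

Let $\ell_u$ be the density of $\mathcal N(u,{\rm Id}/n)$ with respect to $P=\mathcal N(0,{\rm Id}/n)$. Then $\int\ell_u^2\,dP=e^{n\|u\|^2}=e^{N/100}$. By independence of the points,
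$$\mathbf E\int\Big(\frac1m\sum_{u\in U_0}\ell_u-\frac1m\sum_{u\in U_1}\ell_u\Big)^2dP\le\frac{2e^{N/100}}m\to0 .$$
For large $n$ we can therefore fix $U_0$ and $U_1$ with two properties. The mixtures $P_0$ and $P_1$ are at total variation distance at most $1/2$. All $2m$ points are at mutual distance at least $\rho=\sqrt N/(10\sqrt n)$. Note that $\rho\asymp\delta_n(s)\asymp N^{-(s+t)}$.

\emph{First term.} Take $G={\rm Id}$ and $\theta\in U_0$. The divergences from $P$ equal $N/200$, while $\log m\ge N/20$. The corresponding signals lie in $X_{s,p}$, at mutual squared distance at least $(N/2)^{2t}\rho^2\asymp n^{-2s/(2s+2t+1)}$. Fano's inequality gives the bound.

\emph{Second term.} Take $G={\rm Id}$, $\eta^2=\log n/(10bn)$ and $J=\lfloor\eta^{-1/b}/2\rfloor$. For large $n$ we have $2J\le\eta^{-2}\le n$. The points $\theta=\eta e_j$, $J<j\le2J$, give signals in $X_{s,p}$. Their mutual squared distances are at least of order $J^{2t}\eta^2\asymp\eta^{2a/b}$. The divergences from $P$ equal $\log n/(20b)$, while $\log J\sim\log n/(2b)$. Fano's inequality applies again.

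\emph{Third term.} We may assume that $\delta_n(s)^{2\beta}\ge\log n/n$, since otherwise the second term is larger. Take the code above, $\eta=c_1\rho^\beta$ and $J=\lfloor(2^{1/p}\eta)^{-1/b}\rfloor$. Then $J\le\eta^{-2}\le n$ for large $n$. Since $b\le s+t$, we have $\eta\le Cc_1N^{-b}$. Hence $J>2N$ if $c_1$ is a small enough constant.

By \eqref{half} and $J^{bp}\eta^p\le1/2$, all points of $U_0\cup(U_1+\eta e_J)$ give signals in $X_{s,p}$. Lemma \ref{mask} yields a squared error of order at least
$$J^{2t}\eta^2\asymp\eta^{2a/b}\asymp\delta_n(s)^{2\beta a/b}.\qedhere$$
\end{proof}

Comparing the exponents in \eqref{rate} gives the exact range in which the linear theory remains valid.

\begin{cor}\label{threshold}
Under the assumptions of Theorem \ref{lower}, the minimax rate on $X_{s,p}$, in the worst case over $\cF_\beta(A,H)$, is $r_n(s,p)$. It has the order of $\rlin(s,p)$ if and only if
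$$\beta\ge\beta^*=1+\frac1{s+t}\min\Big\{\frac12,\ \frac{t(s-a)}a\Big\},$$
and it is larger by a power of $n$ otherwise. On Loubes's scale, where $s+t\ge1/p$ means $p\le4t$, the rate is
$$\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+2t+1}}\quad\text{if }\beta\ge1+\frac1{2(s+t)},\qquad n^{-\frac{4\beta s(s+t)}{(2s+2t+1)^2}}\quad\text{otherwise}.$$
\end{cor}

We have $\beta^*=1$ exactly when $p=2$, so nonlinearity is free on Sobolev balls and on no sparser body. We also have $\beta^*<2$, so smoothness beyond $\beta=2$ cannot improve the rate. These are worst-case statements, and a particular nonlinear operator may be easier. For $s+t<1/p$ the upper bounds remain valid, but we do not claim that they are sharp.

For linear operators, one estimator is optimal for all $(s,p)$. This fails for nonlinear operators, so the monotonicity assumption in Theorem \ref{upper}(ii) cannot simply be dropped.

\begin{prop}
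Let $t\ge1/2$, $p_1=2$, $(\beta-1)(s_1+t)<1/4$ and $s_2>2s_1+t$. Choose $p_2$ so that $a_2=s_2+\frac12-\frac1{p_2}$ is positive and small enough. There is $\gamma>0$ such that, for every large $n$, some $F\in\cF_\beta(A,H)$ satisfies
$$\inf_{\check x}\ \max_{i=1,2}\ \sup_{x_0\in X_{s_i,p_i}}\bP\big(\|\check x-x_0\|^2\ge n^\gamma r_n(s_i,p_i)\big)\ge1/4 .$$
\end{prop}

\begin{proof}
Put $b_2=a_2+t$ and
$$\alpha=\frac{4(s_1+t)}{4(s_1+t)+1},\qquad N=\Big\lfloor\tfrac12n^{2/(4(s_1+t)+1)}\Big\rfloor .$$
The hypotheses give $\beta\alpha<1$ and $\alpha<2(s_2+t)/(2s_2+2t+1)$.

Apply Lemma \ref{mask} with $U_1=\{0\}$ and $U_0=\{\pm n^{-1/2}N^{-1/4}\}^B$. The points of $U_0$ give signals in $X_{s_1,2}$, because $(2N)^{2(s_1+t)+1/2}\le n$. The $\chi^2$ divergence of $P_0$ from $P_1$ is
$$\cosh(N^{-1/2})^N-1\le e^{1/2}-1<1,$$
so the total variation distance is below $1/2$. The separation is $\rho=N^{1/4}n^{-1/2}\asymp n^{-\alpha/2}\asymp N^{-(s_1+t)}$.

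Take $\eta=c_1\rho^\beta$ and $J=\lfloor\eta^{-1/b_2}\rfloor$, so that $\eta e_J$ gives a signal in $X_{s_2,p_2}$. For large $n$ we have $J\le\eta^{-2}\le n$, and also $J>2N$ provided $a_2<s_1$. The lemma yields a squared error of order at least $n^{-\beta\alpha a_2/b_2}$.

By the two inequalities on $\alpha$, this exceeds $(\log n/n+\delta_n(s_2)^{2\beta})^{a_2/b_2}$ by a power of $n$. For small $a_2$, it also exceeds $n^{-2s_2/(2s_2+2t+1)}$ and $r_n(s_1,2)$ by a power of $n$.
\end{proof}

\head{5. EXAMPLES}

\noindent\emph{A nonlinear sensor.} Let $F_0$ be linear and diagonal, with singular values of order $j^{-t}$, $t>1/2$, and uniformly bounded image basis. Take $F(x)(t_i)=\Phi(F_0x(t_i))$, where $\Phi'$ is Lipschitz and lies between two positive constants. Let $D$ be the Euclidean unit ball. Condition (F1) is immediate. For $v=x-x'$ with $x,x'\in D$, inequality \eqref{geo} gives
$$\max_i|F_0v(t_i)|\le C\sum_l2^{l/2}\min(\|v\|_{-t},2^{-lt})\le C\|v\|_{-t}^{1-1/(2t)}.$$
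Since $F'(x)h=\Phi'(F_0x)\,F_0h$, condition (F2) holds with $\beta=2-1/(2t)$. If $t\ge1$, then $(\beta-1)(s+t)\ge1/2$ for all $s>0$. By Theorem \ref{upper}(i), a single estimator attains $\rlin(s,p)$ on every body $X_{s,p}$.

\vskip 2mm\noindent\emph{A Lipschitz condition in the strong norm.} Suppose that (F1) holds and that
$$\|(F'(x)-F'(x'))h\|_n\le C\|x-x'\|\,\|h\|_{-t}.$$
This follows from the range invariance condition with a Lipschitz factor, which is common in parameter identification; see Example 2.8 of Hohage and Miller (2019). Suppose also that $\|x^{(l)}\|\le C2^{-la_0}$ on $D$, for some $a_0>0$. Then \eqref{geo} gives $\|x-x'\|\le C\|x-x'\|_{-t}^{a_0/(a_0+t)}$. So (F2) holds with $\beta=1+a_0/(a_0+t)$, and the linear rate is attained adaptively whenever $2a_0(s+t)\ge a_0+t$.

\vskip 2mm\noindent\emph{Size of the gap.} Take $t=1$, $p=1$ and $s=3/2$, a point of Loubes's scale. The linear rate is $(\log n/n)^{1/2}$. It remains attainable for $\beta\ge6/5$. For $1\le\beta<6/5$ the optimal rate is $n^{-5\beta/12}$.

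\head{BIBLIOGRAPHY}

{\parindent=0pt\parskip=2mm
{\scshape Abhishake, T.~A. Bubba, T.~Helin and L.~Ratti} -- {\it Statistical inverse learning and $\ell^1$-regularization}, arXiv:2607.07468 (2026).

{\scshape S.~Agapiou and S.~Wang} -- {\it Laplace priors and spatial inhomogeneity in Bayesian inverse problems}, Bernoulli \textbf{30} (2024); arXiv:2112.05679.

{\scshape A.~R. Barron and T.~M. Cover} -- {\it Minimum complexity density estimation}, IEEE Trans. Inform. Theory \textbf{37} (1991).

{\scshape P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov} -- {\it Slope meets Lasso: improved oracle bounds and optimality}, Ann. Statist. \textbf{46} (2018).

{\scshape M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su and E.~J. Cand\`es} -- {\it SLOPE: adaptive variable selection via convex optimization}, Ann. Appl. Stat. \textbf{9} (2015).

{\scshape A.~Cohen, M.~Hoffmann and M.~Rei\ss} -- {\it Adaptive wavelet Galerkin methods for linear inverse problems}, SIAM J. Numer. Anal. \textbf{42} (2004).

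{\scshape T.~Hohage and P.~Miller} -- {\it Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces}, Inverse Problems \textbf{35} (2019); arXiv:1810.06316.

{\scshape I.~M. Johnstone and D.~Paul} -- {\it Adaptation in some linear inverse problems}, Stat \textbf{3} (2014); arXiv:1310.7149.

{\scshape V.~Koltchinskii and M.~Zhilova} -- {\it Efficient estimation of smooth functionals in Gaussian shift models}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{57} (2021); arXiv:1810.02767.

{\scshape O.~V. Lepski} -- {\it On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl. \textbf{35} (1990).

{\scshape J.-M. Loubes} -- {\it $l^1$ penalty for ill-posed inverse problems}, arXiv preprint (September 2007).

{\scshape P.~Miller and T.~Hohage} -- {\it Maximal spaces for approximation rates in $\ell^1$-regularization}, Numer. Math. \textbf{149} (2021); arXiv:2005.14674.

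{\scshape A.~Nemirovski} -- {\it Topics in non-parametric statistics}, Lecture Notes in Math. \textbf{1738}, Springer, 2000.

{\scshape A.~B. Tsybakov} -- {\it Introduction to nonparametric estimation}, Springer, 2009.
\par}

\end{document}
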